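# Exact Tail Asymptotics for the Non-Preemptive Multi-Server Priority Queue with Level-Dependent Light-Tailed Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact tail asymptotics are derived for the queue length and waiting time of each level of the non-preemptive M/G/$c$ priority queue. The numbers of servers and levels are arbitrary, and each level has its own service-time distribution. Service times are assumed to have densities, and their residual lives to have a uniformly bounded exponential moment. When an explicit critical parameter lies strictly inside the range of this moment bound, the queue-length probabilities decay geometrically with a prefactor of order $1$, $n^{-1/2}$ or $n^{-3/2}$. For phase-type service the remaining cases are also determined, which completes the classification. In those cases slow clients of lower priority block the servers, and the power of $n$ can grow with $c$.

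*MSC subject classification:* Primary: 90B22; secondary: 60K25, 60F10.

## 1. Introduction

This paper determines how fast the probabilities of long queues and long waits decay in a multi-server priority queue whose levels have different service-time distributions. Service targets in emergency departments and call centres are set in terms of these probabilities, and there the levels seldom share one exponential service time.

The model has $c$ identical servers and $K$ levels, with level 1 ranked highest. Clients of level $i$ arrive in a Poisson stream of rate $\lambda_i>0$ and have service times distributed as $S_i$. All streams and service times are independent. A free server takes the longest-waiting client of the highest level present, and service is never interrupted. We write $N_k$ for the stationary number of waiting level-$k$ clients and $W_k$ for their stationary waiting time.

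Zuk and Kirszenblat [20] obtained explicit queue-length distributions for two levels with a common exponential rate. Let $r$ be the total traffic intensity and $r_{\rm hi}$ that of the high level. They found that the low-priority probabilities decay geometrically, with a prefactor of order $1$, $n^{-1/2}$ or $n^{-3/2}$ according as $r_{\rm hi}$ is below, at or above $r^2$. The derivation is in [22]. They proposed unequal service rates as the next problem. Their analysis starts from Cohen's closed-form generating function [4], and it reaches more levels through the reduction of Davis [6]. Both depend on the common exponential rate, as does the multi-level formula of [21].

Earlier exact asymptotics for more general service cover either priorities or several servers. For one server, Abate and Whitt [1] established the three regimes for general service times, and Li and Zhao [13] treated the joint distribution for two exponential levels. For several servers without priorities, purely exponential asymptotics are due to Neuts and Takahashi [15] for phase-type service, and to Sadowsky and Szpankowski [17] for general service. With both features present, Gail, Hantler and Taylor [8] found the generating function and mean waits for two exponential levels. We know of no earlier exact tail asymptotics for the multi-server priority queue with general level-dependent service.

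The obstacle is that the M/G/$c$ queue has no known transform whose singularities could be inspected. We show that the dominant singularity can be analysed without one. The transform is built from operators on the ages of the clients in service. These operators are not explicit, but one of their eigenfunctions is, and this suffices to continue them analytically around their branch point.

Theorem 1 shows that the three regimes persist for any number of servers, under a moment condition. Theorem 2 removes that condition for phase-type service, which includes unequal exponential rates. It exhibits further regimes in which the power of $n$ depends on $c$. With equal rates this cannot happen, because the wait-conditional distribution depends on $c$ only through the traffic intensities [20].

The decay rates and powers below are explicit. The multiplicative constants are proved to be positive and finite, but are not evaluated in closed form.

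## 2. Non-Preemptive Priority Queue

For ages $a$ with $\Pr(S_i>a)>0$, put
$$
b_i(\eta\,|\,a)=\mathbb E\big[e^{\eta(S_i-a)}\,\big|\,S_i>a\big],\qquad b_i(\eta)=b_i(\eta\,|\,0),
$$
$$
\kappa=\sup\Big\{\eta\ge0:\ \sup_{i,a}b_i(\eta\,|\,a)<\infty\Big\}.
$$

**Standing assumptions.** Each $S_i$ has a density, $\rho=\sum_i\lambda_i\mathbb ES_i<c$, and $\kappa>0$.

The last condition holds if each $S_i$ is bounded, has an increasing failure rate, or has a failure rate with a positive limit. This covers the phase-type and gamma laws. In all these cases $\kappa$ is the smallest abscissa of convergence of the $b_i$.

For $0\le j\le K$ define
$$
\phi_j(\eta)=c\eta-\sum_{i\le j}\lambda_i\big(b_i(\eta)-1\big). \tag{1}
$$
Then $\phi_j(0)=0$ and $\phi_j'(0)>0$, and $\phi_j$ is strictly concave for $j\ge1$. The critical parameter and decay rate of level $k$ are
$$
\eta_k=\sup\{\eta\in(0,\kappa):\ \phi_k(\eta)>0,\ \phi_{k-1}'(\eta)>0\},\qquad \gamma_k=\phi_{k-1}(\eta_k). \tag{2}
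$$
We say that level $k$ *has exponent* $\theta$ if, for some $D\in(0,\infty)$,
$$
\Pr(W_k>t)\sim\frac{D}{\gamma_k}\,t^{\theta}e^{-\gamma_kt},\qquad
\Pr(N_k=n)\sim\frac{D\,n^{\theta}}{(\lambda_k+\gamma_k)^{\theta+1}}\Big(\frac{\lambda_k}{\lambda_k+\gamma_k}\Big)^{n} \tag{3}
$$
as $t,n\to\infty$.

**Theorem 1.** *If $\eta_k<\kappa$, then level $k$ has exponent*
$$
\theta=\begin{cases}
0 & \text{if }\ \phi_k(\eta_k)=0,\ \ \phi_{k-1}'(\eta_k)>0,\\
-1/2 & \text{if }\ \phi_k(\eta_k)=0,\ \ \phi_{k-1}'(\eta_k)=0,\\
-3/2 & \text{if }\ \phi_k(\eta_k)>0,\ \ \phi_{k-1}'(\eta_k)=0.
\end{cases}
$$
*These cases are exhaustive, and the relative error in the formula for $\Pr(N_k=n)$ is $O(1/n)$.*

The hypothesis is automatic if $\kappa=\infty$, or if one of $b_1,\dots,b_k$ diverges at $\kappa$. Under it, $\gamma_k$ and $\theta$ are the same as for one server of speed $c$ fed by levels $1,\dots,k$ alone.

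Now suppose that all service times are of phase type. The density of $S_i$ is then asymptotic to a positive multiple of $t^{d_i-1}e^{-\mu_it}$, with $\mu_i>0$ and an integer $d_i\ge1$ [16]. Thus $\kappa=\min_i\mu_i$. Put $d=\max\{d_i:\mu_i=\kappa\}$. For exponential service, the $\mu_i$ are the service rates and $d=1$.

**Theorem 2.** *Suppose that all service times are of phase type and $\eta_k=\kappa$. If $k\ge2$, the exponent of level $k$ is as follows.*

| | $\phi_k(\kappa)>0$ | $\phi_k(\kappa)=0$ |
|---|---|---|
| $\phi_{k-1}'(\kappa)>0$ | $cd-1$ | $cd$ |
| $\phi_{k-1}'(\kappa)=0$ | $cd/2-1$ | $(cd-1)/2$ |

*If $k=1$, the exponent is $c(d-1)$ when $\phi_1(\kappa)>0$, and $cd$ when $\phi_1(\kappa)=0$.*

Together, the two theorems cover every level of every stable system with phase-type service.

For example, take three exponential levels with $\mu_1=\mu_2=1$, $\lambda_1=c/4$ and $\lambda_2=c/10$. However small $\lambda_3$ is, $\Pr(N_2=n)$ is asymptotic to a constant multiple of
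$$
n^{-3/2}(2/7)^n\ \ \text{if }\mu_3>\tfrac12,\qquad
n^{c/2-1}(2/7)^n\ \ \text{if }\mu_3=\tfrac12,\qquad
n^{c-1}(3/8)^n\ \ \text{if }\mu_3=\tfrac14 .
$$

The method also extends the classical M/G/1 busy-period asymptotics [5] to several servers. The case $K=1$ of the next result is the ordinary M/G/$c$ queue.

**Theorem 3.** *Suppose that $\phi_K'(\eta_*)=0$ for some $\eta_*\in(0,\kappa)$. Start with an empty queue and all servers busy, with any levels and ages, and let $T$ be the first time that a server falls idle. Then $\Pr(T>t)\sim C\,t^{-3/2}e^{-\phi_K(\eta_*)t}$, where $C\in(0,\infty)$ depends on the initial state.*

## 3. Clearing Periods

A *configuration* lists the levels and ages of the clients in service. Let $\mathcal X$ and $\mathcal X^+$ be the sets of configurations with $c-1$ and $c$ clients. The configuration and the queue lengths together form a Markov process. At its stopping times, the residual service times are conditionally independent, with laws determined by the levels and ages.

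Define
$$
h_\eta(x)=\prod_{(i,a)\in x}b_i(\eta\,|\,a).
$$
The map $\eta\mapsto h_\eta$ is analytic in the supremum norm for $\operatorname{Re}\eta<\kappa$. For $0\le\eta<\kappa$ we have $1\le h_\eta\le H(\eta)<\infty$, where $H(\eta)$ is the supremum over configurations of at most $c$ clients.

Operators act on bounded measurable complex functions, and a scalar stands for that multiple of the identity. We often use the norm $\|f\|_\eta=\sup|f|/h_\eta$, which is equivalent to the supremum norm. Operator-valued integrals are understood pointwise, after application to a function.

### 3.1. Workload Identity

Start from a state in which all servers are busy. Mark some of the waiting clients, including all those of levels $\le j$, and mark all later arrivals of levels $\le j$. Suppose that marked clients are admitted before unmarked ones.

Let $T$ be the time of the first completion that finds no marked client waiting, and let $X\in\mathcal X$ be the configuration it leaves. Let $V$ be the remaining work, at time 0, of the clients in service and the marked clients.

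**Lemma 1.** *(a) If $0\le\eta<\kappa$ and $\phi_j'(\eta)\ge0$, then $T<\infty$ almost surely and*
$$
\mathbb E\big[e^{\phi_j(\eta)T}h_\eta(X)\big]=\mathbb E\,e^{\eta V}. \tag{4}
$$
*(b) Suppose that $\phi_j'(\eta_*)=0$ with $0<\eta_*<\kappa$. There is a constant $v$ such that $\mathbb EV\ge v$ implies*
$$
\mathbb E\big[e^{\phi_j(\eta_*)T}-e^{\phi_j(\eta)T}\big]\ge(\eta_*-\eta)/H(\eta_*),\qquad 0\le\eta\le\eta_* .
$$

*Proof.* (a) Reveal the initial work at time 0, and each later service time on arrival. Let $Z(t)$ be the work brought by levels $\le j$ during $(0,t]$, minus $ct$. Up to time $T$, the remaining work of the clients in service and the marked clients is $V+Z(t)$.

Let $\Pr^\eta$ be the law under which, for each $i\le j$, level-$i$ clients with service time in $dr$ arrive at rate $e^{\eta r}\lambda_i\Pr(S_i\in dr)$. Its likelihood ratio up to time $t$ is $e^{\eta Z(t)+\phi_j(\eta)t}$ [2, Ch. XIII].

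Under $\Pr^\eta$ the Lévy process $Z$ has drift $-\phi_j'(\eta)\le0$, so it is unbounded below. Since $V+Z(t)>0$ before $T$, it follows that $T<\infty$ almost surely. The same holds under $\Pr=\Pr^0$. Changing measure at $T$ gives
$$
\mathbb E\,e^{\phi_j(\eta)T+\eta(V+Z(T))}=\mathbb E\,e^{\eta V}.
$$
Here $V+Z(T)$ is the sum of the $c-1$ residual service times at $T$. Conditioning on $(T,X)$ yields (4).

(b) Write $\epsilon=\eta_*-\eta$ and $M(\eta)=\mathbb Ee^{\eta V}$. There is a constant $\ell$ with $h_{\eta_*}-h_\eta\le\ell\epsilon\le\ell\epsilon h_\eta$. Convexity of $\log M$ gives $M(\eta_*)\ge(1+\epsilon\,\mathbb EV)M(\eta)$. Hence, by (4),
$$
\mathbb E\big[(e^{\phi_j(\eta_*)T}-e^{\phi_j(\eta)T})\,h_{\eta_*}(X)\big]\ge M(\eta_*)-(1+\ell\epsilon)M(\eta)\ge\epsilon(\mathbb EV-\ell)M(\eta).
$$
As $M\ge1$, we may take $v=\ell+1$. ∎

When no marked client is waiting initially, we write $T_j$ for $T$ and call it a *$j$-clearing period*. For $x\in\mathcal X^+$ put
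$$
(\Psi_j(dt)f)(x)=\mathbb E_x[f(X);\,T_j\in dt],\qquad \Psi_j(s)=\int_0^\infty e^{st}\,\Psi_j(dt).
$$
Let $(J_mf)(x)$ be the value of $f$ at the configuration obtained by adding a new level-$m$ client to $x\in\mathcal X$. For $\eta$ as in Lemma 1(a),
$$
\Psi_j(\phi_j(\eta))\,h_\eta=h_\eta,\qquad J_mh_\eta=b_m(\eta)h_\eta . \tag{5}
$$
In particular, $\Psi_j(s)$ is bounded for $\operatorname{Re}s\le\phi_j(\eta)$ and analytic in the interior of that half-plane.

The steady state exists for the following reason. By (5) with $j=K$ and small $\eta>0$, periods in which all servers are busy have uniformly bounded means. From any state with an idle server, there is a probability bounded away from zero that everyone leaves within a fixed time and nobody arrives. The empty state therefore recurs in finite mean time, and the system is regenerative.

### 3.2. Mixing

**Lemma 2.** *Let $m\ge1$, $j\in\{m-1,m\}$, $0<\eta<\kappa$ and $\phi_j'(\eta)\ge0$. Put $s_0=\phi_j(\eta)$ and*
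$$
Q(s)=\lambda_m\big(J_m\Psi_j(s)-b_m(\eta)\big).
$$
*Then $\|e^{aQ(s_0+iy)}\|_\eta\le1$ for $a\ge0$ and real $y$. Moreover:*

*(a) $e^{aQ(s_0)}$ converges exponentially fast in norm, as $a\to\infty$, to a rank-one projection $\Pi$ onto $h_\eta$.*

*(b) For each $y\ne0$, $e^{aQ(s_0+iy)}$ converges exponentially fast in norm to zero.*

*Proof.* By (5), conjugation by $h_\eta$ turns $e^{aQ(s_0)}$ into a Markov semigroup. Also $|e^{aQ(s_0+iy)}f|\le e^{aQ(s_0)}|f|$. This proves the first claim.

Next we obtain a minorization. Start from $x\in\mathcal X$ with an unlimited supply of level-$m$ clients and no others. The servers then form $c$ independent delayed renewal processes. Since $\kappa>0$, there is an $r_0$, independent of $x$, such that each delay is at most $r_0$ with probability at least $1/2$.

The second convolution power of the density of $S_m$ dominates a nonnegative continuous function that is positive on some interval $(p,q)$. The power of order $2n$ has the same property on $(np,nq)$, and these intervals cover a half-line $[t_0,\infty)$. By compactness, the sum of the first $n_0$ convolution powers is bounded below on $[t_0,t_0+r_0+2]$, for some $n_0$. So the first $n_0+1$ completions of each server have intensity at least some $\epsilon>0$ on $[t_0+r_0,t_0+r_0+2]$.

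Let $I=[t_0+r_0+1,t_0+r_0+2]$. Consider a completion at the first server at time $t\in I$, when the other servers hold level-$m$ clients of ages $a_2,\dots,a_c\in(0,1)$. Among the first $c(n_0+1)$ completions of the system, such events have intensity at least
$$
\epsilon^c\,dt\prod_{i=2}^c\Pr(S_m>a_i)\,da_i . \tag{6}
$$

In the absence of arrivals, each clearing period ends at the first completion. Hence the kernel of $(J_m\Psi_j)^n$ dominates the law of the time and configuration of the $n$th completion above, multiplied by $\exp(-t\sum_i\lambda_i)$. Expanding the exponential and using (6), we get
$$
(e^{Q(s)}f)(x)=\int e^{st}f(x')\,M_x(dt,dx'),\qquad M_x\ge\mathbf 1_I(t)\,dt\;\nu(dx'),
$$
with a nonzero measure $\nu$ that does not depend on $x$.

At $s=s_0$ this is Doeblin's condition, which gives (a). At $s=s_0+iy$ it gives, for $|f|\le h_\eta$,
$$
|e^{Q(s)}f|\le h_\eta-\nu(h_\eta)\Big(\int_Ie^{s_0t}dt-\Big|\int_Ie^{st}dt\Big|\Big).
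$$
The bracket is positive for $y\neq0$, and $h_\eta$ is bounded. So $\|e^{Q(s)}\|_\eta<1$, which gives (b). ∎

### 3.3. Recurrence

Level-$m$ arrivals have no effect on $T_{m-1}$. Given $T_{m-1}=t$, their number is Poisson with mean $\lambda_mt$. If there are $n$ of them, the rest of the $m$-clearing period consists of $n$ successive periods with kernel $J_m\Psi_m$, each of which shortens the level-$m$ queue by one. Summing over $n$ gives
$$
\Psi_m(s)=F(U(s)), \tag{7}
$$
where
$$
F(U)=\int_0^\infty\Psi_{m-1}(dt)\,e^{tU},\qquad U(s)=s+\lambda_m\big(J_m\Psi_m(s)-1\big).
$$
This holds wherever $\Psi_m(\operatorname{Re}s)$ is bounded. Applying $J_m$, we obtain the equation
$$
\Phi(U(s))=s,\qquad \Phi(U)=U+\lambda_m-\lambda_mJ_mF(U). \tag{8}
$$
For $0\le\eta<\kappa$ with $\phi_m'(\eta)\ge0$, (1) and (5) give
$$
U(\phi_m(\eta))\,h_\eta=\phi_{m-1}(\eta)\,h_\eta . \tag{9}
$$
Finite-matrix equations of the form (8) are familiar from single-server queues with Markovian arrivals [14, 18].

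## 4. Branch Point

The main step is to show that the parameter $\eta$ resolves the singularity of $\Psi_m$. We hold the known eigenfunction (9) fixed and solve (8) in the remaining directions. Removing a known critical eigenvector is also the idea behind the shift technique for quasi-birth-and-death processes [9].

**Proposition 1.** *Suppose that $\phi_m'(\eta_*)=0$ with $0<\eta_*<\kappa$, and put $s_*=\phi_m(\eta_*)$.*

*(a) The function $\eta\mapsto\Psi_m(\phi_m(\eta))$, defined for $0\le\eta\le\eta_*$, extends analytically in operator norm to a complex neighbourhood of $\eta_*$.*

*(b) $\Psi_m(s)$ extends analytically to a neighbourhood of each point $s_*+iy$ with $y\ne0$.*

*Proof.* Write $\lambda=\lambda_m$, $u(\eta)=\phi_{m-1}(\eta)$, $u_*=u(\eta_*)$, $h=h_{\eta_*}$ and $G(s)=J_m\Psi_m(s)$. Use the norm $\|\cdot\|_{\eta_*}$. With $Q$ as in Lemma 2 for $j=m$ and $\eta=\eta_*$,
$$
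U_y:=U(s_*+iy)=u_*+iy+Q(s_*+iy),\qquad \|e^{tU_y}\|\le e^{u_*t}.
$$

*Step 1: regularity.* We have $u'(\eta_*)=\lambda b_m'(\eta_*)>0$. By (5), $\Psi_{m-1}(u_*+2\delta_0)$ is therefore bounded for some $\delta_0>0$. If $\|U-U_y\|<\delta_0$, then $\|e^{tU}\|\le e^{(u_*+\delta_0)t}$. So the integral defining $F$ converges uniformly on this ball, and $F$ and $\Phi$ are analytic there.

For real $\eta\uparrow\eta_*$, positivity and (5) give
$$
0\le\big(G(s_*)-G(\phi_m(\eta))\big)h\le b_m(\eta_*)h-b_m(\eta)h_\eta\longrightarrow0
$$
uniformly. For real $\sigma<s_*$ we also have $\|G(s_*+iy)-G(\sigma+iy)\|\le\|G(s_*)-G(\sigma)\|$. Hence $U(s)$ is norm-continuous on the closed half-plane $\operatorname{Re}s\le s_*$.

*Step 2: the linearized equation.* Differentiating the exponential gives $\Phi'(U_y)=1-\mathcal K_y$, where
$$
\mathcal K_y\Delta=\int_0^\infty R_y(a)\,\Delta\,e^{aU_y}\,da,\qquad
R_y(a)=\lambda\int_{t>a}J_m\Psi_{m-1}(dt)\,e^{(t-a)U_y}.
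$$
The operator $R_0(a)$ is positive, and $|R_y(a)f|\le R_0(a)|f|$. We claim that
$$
\widehat R(z)=\int_0^\infty e^{za}R_0(a)\,da\quad\text{has spectral radius below 1 for every } z<u_* . \tag{10}
$$

By monotonicity it suffices to take $z=u(\eta)$ with $0<\eta<\eta_*$. Put $\epsilon=s_*-\phi_m(\eta)>0$ and $g=(U_0-z)h_\eta$. By (9),
$$
g=\big(U(s_*)-U(\phi_m(\eta))\big)h_\eta\ge\epsilon h_\eta ,
$$
so $g$ is bounded above and away from zero. Integrating over $a$ and using (7),
$$
\widehat R(z)(U_0-z)=\lambda\int_0^\infty J_m\Psi_{m-1}(dt)\big(e^{tU_0}-e^{tz}\big)=U_0+\lambda-s_*-\lambda J_m\Psi_{m-1}(z).
$$
Applying both sides to $h_\eta$ gives
$$
\widehat R(z)g=g+\big(z+\lambda-\lambda b_m(\eta)-s_*\big)h_\eta=g-\epsilon h_\eta .
$$
Thus $\widehat R(z)g\le(1-\epsilon')g$ for some $\epsilon'>0$, which proves (10).

Now suppose that $\|\Delta e^{aU_y}\|\le C\|\Delta\|e^{za}$ for all $a\ge0$, with $z<u_*$. Since
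$$
\mathcal K_y^n\Delta=\int R_y(a_1)\cdots R_y(a_n)\,\Delta\,e^{(a_1+\dots+a_n)U_y}\,da_1\cdots da_n ,
$$
we obtain
$$
\|\mathcal K_y^n\Delta\|\le C\,\|\widehat R(z)^n\|\,\|\Delta\|. \tag{11}
$$
By (10), the right side is summable in $n$.

*Step 3: proof of (b).* For $y\ne0$, Lemma 2(b) shows that (11) holds for every $\Delta$. So $\Phi'(U_y)$ is invertible, and $\Phi$ has an analytic local inverse. By (8) and continuity, $U(s)=\Phi^{-1}(s)$ for $s$ near $s_*+iy$ in the closed half-plane. This continues $U$, and (7) continues $\Psi_m$.

*Step 4: proof of (a).* Let $\mathcal L_0$ be the Banach space of bounded operators $\Delta$ with $\Delta h=0$. It is invariant under $\mathcal K_0$. For $\Delta\in\mathcal L_0$ we have
$$
\Delta e^{aU_0}=e^{au_*}\Delta\big(e^{aQ(s_*)}-\Pi\big).
$$
By Lemma 2(a), the bound (11) holds on $\mathcal L_0$. So $\Phi'(U_0)$ is invertible on $\mathcal L_0$.

For complex $\eta$ near $\eta_*$, let $B_\eta$ be multiplication by $h_\eta/h$. For small $\Delta\in\mathcal L_0$ define
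$$
\widetilde U(\eta,\Delta)=B_\eta\big(u(\eta)+Q(s_*)+\Delta\big)B_\eta^{-1},\qquad
\Theta(\eta,\Delta)=B_\eta^{-1}\big(\Phi(\widetilde U(\eta,\Delta))-\phi_m(\eta)\big)B_\eta .
$$
By construction, $\widetilde Uh_\eta=u(\eta)h_\eta$. The identity $\Psi_{m-1}(u(\eta))h_\eta=h_\eta$ holds for real $\eta$ near $\eta_*$, and hence for complex $\eta$. It follows that
$$
\Phi(\widetilde U)h_\eta=\big(u(\eta)+\lambda-\lambda b_m(\eta)\big)h_\eta=\phi_m(\eta)h_\eta .
$$
Therefore $\Theta$ is an analytic map into $\mathcal L_0$.

We have $\Theta(\eta_*,0)=0$, and the derivative in $\Delta$ there is $\Phi'(U_0)$ restricted to $\mathcal L_0$. The implicit function theorem gives a locally unique analytic solution $\Delta(\eta)$ of $\Theta=0$.

For real $\eta<\eta_*$, consider the operator
$$
B_\eta^{-1}U(\phi_m(\eta))B_\eta-u(\eta)-Q(s_*).
$$
It lies in $\mathcal L_0$ by (9), tends to zero as $\eta\uparrow\eta_*$ by Step 1, and solves $\Theta=0$ by (8). So it equals $\Delta(\eta)$ near $\eta_*$, and $F(\widetilde U(\eta,\Delta(\eta)))$ is the required continuation. ∎

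Since $\phi_m''(\eta_*)<0$, the relation $s=\phi_m(\eta)$ makes $\eta_*-\eta$ an analytic function of $\sqrt{s_*-s}$ with a simple zero. Part (a) thus expands $\Psi_m(s)$ as a convergent series in $\sqrt{s_*-s}$.

## 5. Waiting-Time Transform

Fix a level $k$ and put $w(s)=\mathbb Ee^{sW_k}$. Clients of this level enter service in order of arrival, and their waits do not depend on later arrivals of the same level. The distributional form of Little's law [10] therefore applies within the level, as noted in [22]:
$$
\mathbb Ez^{N_k}=w(\lambda_k(z-1)). \tag{12}
$$

Following the delay-cycle approach of Kella and Yechiali [11], we split the time during which all servers are busy into $k$-clearing periods, which we call *cycles*. A cycle begins when an arrival takes the last idle server, or when a waiting client of level greater than $k$ enters service.

Let $\alpha(dx)$ be the stationary rate at which cycles begin in configuration $x\in\mathcal X^+$. Let $\beta(dx)$ be the rate at which they end in $x\in\mathcal X$. Both measures have mass at most $\sum_i\lambda_i$. Write $P_{\rm NW}=\Pr(W_k=0)$ and
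$$
L(s)=s+\lambda_k-\lambda_kJ_k\Psi_{k-1}(s).
$$

**Proposition 2.** *For $0<\operatorname{Re}s<\gamma_k$, the operator $L(s)$ is invertible and*
$$
w(s)=P_{\rm NW}+\big(\alpha\Psi_{k-1}(s)-\beta\big)L(s)^{-1}\mathbf 1 . \tag{13}
$$
*For $0<\eta<\eta_k$,*
$$
\frac{\phi_k'(0)\,\eta}{H(\eta)\,\phi_k(\eta)}\ \le\ w(\phi_{k-1}(\eta))\ \le\ 1+\frac{\alpha(h_\eta)}{\phi_k(\eta)} . \tag{14}
$$

*Proof.* If $\operatorname{Re}s=\phi_{k-1}(\eta)$, with $0<\eta\le\eta_k$ and $\eta<\kappa$, then (5) gives
$$
\|\lambda_kJ_k\Psi_{k-1}(s)\|_\eta\le\lambda_kb_k(\eta)=\operatorname{Re}s+\lambda_k-\phi_k(\eta). \tag{15}
$$
For $\eta<\eta_k$ this is less than $|s+\lambda_k|$, so $L(s)$ is invertible. From now on take $s=\phi_{k-1}(\eta)$ with $0<\eta<\eta_k$. Then $L(s)h_\eta=\phi_k(\eta)h_\eta$.

Consider a cycle that begins at time 0, and imagine an unlimited supply of level-$k$ clients. Let $\sigma_0<\sigma_1<\cdots$ be the completions that find no client of level less than $k$ waiting. Let $X_0,X_1,\dots$ be the configurations they leave. The pair $(\sigma_0,X_0)$ has kernel $\Psi_{k-1}$, and each later step has kernel $J_k\Psi_{k-1}$. This sequence is independent of the counting process $n(t)$ of actual level-$k$ arrivals.

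During the actual cycle, the virtual level-$k$ waiting time is $Y(t)=\sigma_{n(t)}-t$. The cycle ends at the first zero $\zeta$ of $Y$. Since Poisson arrivals see time averages, the renewal-reward theorem gives
$$
w(s)=P_{\rm NW}+\int\alpha(dx)\,\mathbb E_x\int_0^\zeta e^{sY(t)}\,dt . \tag{16}
$$

The process $(Y(t),X_{n(t)})$ is Markov, and its generator sends $e^{sy}f(x)$ to $-e^{sy}(L(s)f)(x)$. Dynkin's formula applies at $t\wedge\zeta$ for bounded $f$, because $\mathbb E_xe^{s\sigma_{n(t)}}<\infty$. Taking $f=h_\eta$ and dropping the nonnegative terminal term gives
$$
\phi_k(\eta)\,\mathbb E_x\int_0^\zeta e^{sY(t)}h_\eta(X_{n(t)})\,dt\le(\Psi_{k-1}(s)h_\eta)(x)=h_\eta(x).
$$
With (16), this is the upper bound in (14).

It also shows that $\zeta<\infty$, and that $\mathbb E_x[e^{sY(t)};t<\zeta]\to0$ along some sequence $t\to\infty$. Passing to this limit for a general bounded $f$,
$$
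\mathbb E_x\int_0^\zeta e^{sY(t)}(L(s)f)(X_{n(t)})\,dt=(\Psi_{k-1}(s)f)(x)-\mathbb E_xf(X_{n(\zeta)}).
$$
The choice $f=L(s)^{-1}\mathbf 1$ gives (13) for real $s$, and analyticity extends it to the strip.

For the lower bound, let $V$ be the stationary remaining work of the clients in service and the waiting clients of levels $\le k$. If all servers are busy, apply Lemma 1(a) with $j=k-1$, marking those waiting clients, so that $T=W_k$. If a server is idle, then $W_k=0$ and the conditional mean of $e^{\eta V}$ is at most $H(\eta)$. Together these give $\mathbb Ee^{\eta V}\le H(\eta)w(s)$.

Work is removed at rate at most $c$. So $V$ dominates the stationary workload of one server of speed $c$ fed by levels $\le k$. By the Pollaczek–Khinchine formula, that workload has moment generating function $\phi_k'(0)\eta/\phi_k(\eta)$. ∎

## 6. Asymptotic Limits

Lemma 3 in the Appendix derives (3) from two properties of $w$:

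- It is analytic on the line $\operatorname{Re}s=\gamma_k$, apart from the point $\gamma_k$.
- At that point it has a convergent Puiseux expansion whose leading non-constant term is $D\,\Gamma(\theta+1)(\gamma_k-s)^{-\theta-1}$, with $D>0$.

We verify these properties in each case. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

### 6.1. Pole and Cut

*Proof of Theorem 1.* Since $\eta_k<\kappa$, at least one of $\phi_k$ and $\phi_{k-1}'$ vanishes at $\eta_k$. So the cases are exhaustive.

If $\phi_{k-1}'(\eta_k)>0$, then $\Psi_{k-1}$ is analytic in a half-plane extending beyond $\gamma_k$. Otherwise Proposition 1 applies with $m=k-1$. In both cases, $\Psi_{k-1}(\phi_{k-1}(\eta))$ is analytic at $\eta_k$, and $\Psi_{k-1}(s)$ is analytic at the non-real points of $\operatorname{Re}s=\gamma_k$.

At those points $|s+\lambda_k|>\gamma_k+\lambda_k$, so $L(s)$ is invertible by (15). Hence $w$ is analytic there by (13). It remains to study $\widetilde w(\eta)=w(\phi_{k-1}(\eta))$ near $\eta_k$.

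Suppose first that $\phi_k(\eta_k)=0$. Then $L(\gamma_k)=-Q(\gamma_k)$, with $Q$ as in Lemma 2 for $m=k$, $j=k-1$ and $\eta=\eta_k$. By Lemma 2(a), $L(\gamma_k)+\Pi$ is invertible.

Near $\eta_k$, the family $L(\phi_{k-1}(\eta))$ is therefore a rank-one perturbation of an invertible analytic family. Its inverse is an analytic operator divided by a scalar analytic function. That function is not identically zero, because $L$ is invertible for real $\eta<\eta_k$. Thus $\widetilde w$ is meromorphic at $\eta_k$.

Strict concavity gives $\phi_k'(\eta_k)<0$. So (14) yields $\widetilde w(\eta)\asymp(\eta_k-\eta)^{-1}$ as $\eta\uparrow\eta_k$, and the pole is simple.

- If $\phi_{k-1}'(\eta_k)>0$, it is also a simple pole in $s$, and $\theta=0$.
- If $\phi_{k-1}'(\eta_k)=0$, then $w$ is a Laurent series in $\sqrt{\gamma_k-s}$, led by a positive multiple of $(\gamma_k-s)^{-1/2}$. Hence $\theta=-1/2$.

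Suppose next that $\phi_k(\eta_k)>0$. Then $L(\gamma_k)$ is invertible by (15), so $\widetilde w$ is analytic at $\eta_k$. With positive probability, an arrival finds so many level-1 clients waiting that Lemma 1(b) applies with $j=k-1$. All other states contribute nonnegatively to $\widetilde w(\eta_k)-\widetilde w(\eta)$. Hence $\widetilde w'(\eta_k)>0$, and
$$
w(s)=w(\gamma_k)-C\sqrt{\gamma_k-s}+\cdots,\qquad C>0 .
$$
As $\Gamma(-1/2)<0$, this gives $\theta=-3/2$.

In each case, the next non-analytic term of the expansion, if any, is smaller by at least one full power of $\gamma_k-s$. Termwise transfer [7, Ch. VI] gives the relative error $O(1/n)$. ∎

*Proof of Theorem 3.* The transform of $T$ is $(\Psi_K(s)\mathbf 1)(x)$, to which Proposition 1 applies with $m=K$. With positive probability, enough clients arrive before the first completion for Lemma 1(b) to apply to the remainder of the period. The function $t\mapsto e^{\phi_K(\eta_*)t}-e^{\phi_K(\eta)t}$ is nonnegative and increasing. So the derivative of the transform with respect to $\eta$ is positive at $\eta_*$, and Lemma 3 applies with $\theta=-3/2$. ∎

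### 6.2. Blocked Servers

*Proof of Theorem 2.* Choose phase-type representations in which every phase is visited with positive probability. Record phases instead of ages, and let $J_m$ draw the initial phase. The arguments of Sections 3.1, 3.3 and 5 are unchanged, and all operators are now finite matrices.

Since $\phi_k>0$ on $(0,\kappa)$ and $b_i$ diverges at $\mu_i$, we have $\mu_i>\kappa$ for $i\le k$. In particular, $\phi_k$ and $\phi_{k-1}$ are analytic at $\kappa$.

*Step 1: algebraicity.* We use the fact that Nash functions, meaning real-analytic algebraic functions, are closed under composition and satisfy the inverse function theorem [3, Sections 2.9 and 8.1].

The matrix $\Psi_0(s)$ is rational. Suppose that $\Psi_{m-1}(s)$ is algebraic. The function $F(U)$ is real-analytic on the connected open set of real matrices with spectrum in the open left half-plane. Where $U$ has distinct real eigenvalues $u_i$,
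$$
F(U)=\sum_i\Psi_{m-1}(u_i)\prod_{l\ne i}\frac{U-u_l}{u_i-u_l}.
$$
So the entries of $F$ are algebraic on an open subset, and hence throughout. Thus $F$ and $\Phi$ are Nash.

For $s<0$ we have $\|e^{tU(s)}\|_0\le e^{st}$. This gives
$$
\|\Phi'(U(s))-1\|\le\lambda_m\sup_{t\ge0}te^{st},
$$
which is below 1 for $s$ sufficiently negative. By (8), $U(s)$ is then Nash on an interval, and by (7) so is $\Psi_m(s)$.

By induction, every $\Psi_m$ is algebraic. By (13), $w$ is algebraic, and so it has a convergent Puiseux expansion at $\gamma_k$.

*Step 2: the rest of the line.* The wait $W_k$ is the absorption time of a Markov chain with bounded rates. Uniformizing at a rate $\Lambda>\gamma_k$ gives
$$
w(s)=\sum_np_n\Big(\frac{\Lambda}{\Lambda-s}\Big)^n,\qquad p_n\ge0 .
$$
This converges for $s<\gamma_k$, so the power series has radius at least $\Lambda/(\Lambda-\gamma_k)$. At the non-real points of $\operatorname{Re}s=\gamma_k$ we have $|\Lambda-s|>\Lambda-\gamma_k$. Hence $w$ is analytic there.

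It now suffices to find the order of growth of $w$ on the real axis. Put $\epsilon=\kappa-\eta\downarrow0$ and $s=\phi_{k-1}(\eta)$.

The residual service density from any phase is $O(t^{d-1}e^{-\kappa t})$. From some initial phase of some level greater than $k$, it is a density $f_*$ asymptotic to a positive multiple of $t^{d-1}e^{-\kappa t}$. Let $x_*$ be the configuration with all $c$ servers in that phase. It can be reached from the empty state by $c$ quick arrivals. So $\alpha(x_*)>0$, and $x_*$ has positive stationary probability.

*Step 3: the main estimate.* Suppose that $k\ge2$ or $\phi_k(\kappa)=0$. We claim that
$$
w(s)\asymp\epsilon^{-cd}/\phi_k(\eta). \tag{17}
$$
The upper bound follows from (14), since $h_\eta=O(\epsilon^{-cd})$.

For the lower bound, take a cycle that begins in $x_*$, with initial work $V$. Fix $t\in[0,1/\epsilon]$, and require $t\ge1/(2\epsilon)$ if $k=1$. Mark all arrivals of levels less than $k$, and the level-$k$ arrivals up to time $t$. Let $\Pr^\eta$ tilt these arrivals as in the proof of Lemma 1.

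Let $\mathcal E$ be the event that $t<\zeta$ and that all $c$ initial clients have left by time $\sigma=t+Y(t)$. On $\{t<\zeta\}$, let $V_\sigma$ be the work remaining in the other $c-1$ servers at $\sigma$. The likelihood ratio at $\sigma$ is
$$
\exp\big(\eta(V_\sigma-V)+sY(t)+\phi_k(\eta)t\big).
$$
As in Lemma 1, $\sigma$ is finite under $\Pr^\eta$. Hence
$$
\mathbb E\big[e^{sY(t)}h_\eta(X_{n(t)});\,\mathcal E\big]=e^{-\phi_k(\eta)t}\,\mathbb E^\eta\big[e^{\eta V};\,\mathcal E\big]. \tag{18}
$$
On $\mathcal E$, the configuration $X_{n(t)}$ contains only levels $\le k$. So $h_\eta(X_{n(t)})$ is bounded there, uniformly in $\epsilon$.

Put $p=\lambda_1\Pr(S_1>1)$ and $\delta=p/(4c)$. Consider two events.

1. All $c$ initial service times lie in $(1/\epsilon,(1+\delta)/\epsilon]$.
2. More than $p/(4\epsilon)+c$ marked level-1 clients with service time above 1 arrive by time $1/\epsilon$.

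Under $\Pr^\eta$, the count in the second event is Poisson with mean at least $p/(2\epsilon)$, independently of the initial service times. So that event has probability at least $1/2$ for small $\epsilon$.

On the first event, $t<\zeta$. Moreover, at most $c(\delta/\epsilon+1)=p/(4\epsilon)+c$ clients with service time above 1 can be admitted during $(0,(1+\delta)/\epsilon]$. If both events occur, a marked client is therefore still waiting after all the initial clients have left. Thus the two events together imply $\mathcal E$, and
$$
\mathbb E^\eta[e^{\eta V};\mathcal E]\ge\frac12\Big(\int_{1/\epsilon}^{(1+\delta)/\epsilon}e^{\eta r}f_*(r)\,dr\Big)^{c}\asymp\epsilon^{-cd}.
$$

By (18), there is a constant $C>0$ such that
$$
\mathbb E_{x_*}[e^{sY(t)};t<\zeta]\ge C\,e^{-\phi_k(\eta)t}\,\epsilon^{-cd}.
$$
Insert this in (16). If $\phi_k(\kappa)>0$, so that $k\ge2$, integrate over $t\in[0,1]$. If $\phi_k(\kappa)=0$, then $\phi_k(\eta)\asymp\epsilon$, and we integrate over $t\in[1/(2\epsilon),1/\epsilon]$. This proves (17).

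Finally, $\gamma_k-s\asymp\epsilon$ if $\phi_{k-1}'(\kappa)>0$, and $\gamma_k-s\asymp\epsilon^2$ otherwise. Comparing (17) with $(\gamma_k-s)^{-\theta-1}$ gives the four entries of the table. It also gives $\theta=cd$ when $k=1$ and $\phi_1(\kappa)=0$.

*Step 4: the case $k=1$, $\phi_1(\kappa)>0$.* Here $\gamma_1=c\kappa$. From a configuration containing a level-1 client, the tail of $T_0$ has exponential rate at least $\mu_1+(c-1)\kappa>c\kappa$. So $J_1\Psi_0(s)$ is analytic at $\gamma_1$. Its spectral radius there is $b_1(\kappa)$, by (5) and continuity. Since $\phi_1(\kappa)>0$, the matrix $L(\gamma_1)$ is invertible.

From any configuration, $T_0$ is the minimum of $c$ independent residual times. So $\Pr(T_0>t)=O(t^{c(d-1)}e^{-c\kappa t})$, and (13) gives $w(s)=O(\epsilon^{-c(d-1)-1})$.

From $x_*$ the tail of $T_0$ has exactly this order, and an arrival that finds $x_*$ waits at least $T_0$. This gives the matching lower bound, so $\theta=c(d-1)$. ∎

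## 7. Analytical Tests

The results can be compared with three cases that admit direct calculation.

### 7.1. Equal-Rate Test

Take $K=2$ with a common exponential rate $\mu$. Put $r_{\rm hi}=\lambda_1/(c\mu)$, $r_{\rm lo}=\lambda_2/(c\mu)$ and $r=r_{\rm hi}+r_{\rm lo}$. Then $\phi_2$ vanishes at $\mu(1-r)$, and $\phi_1'$ vanishes at $\mu(1-\sqrt{r_{\rm hi}})$.

The cases of Theorem 1 become $r_{\rm hi}<r^2$, $r_{\rm hi}=r^2$ and $r_{\rm hi}>r^2$. The ratio $\lambda_2/(\lambda_2+\gamma_2)$ is $r$ in the first two cases and $[1+(1-\sqrt{r_{\rm hi}})^2/r_{\rm lo}]^{-1}$ in the third. These are the rates and powers in [20].

### 7.2. Single-Server Test

For $c=1$ the set $\mathcal X$ is a single point. Level $i$ starts cycles at rate $\lambda_i(1-\rho)$ if $i\le k$, and at rate $\lambda_i$ if $i>k$. Formula (13) reduces to the classical transform [12]:
$$
w(\phi_{k-1}(\eta))=\frac{(1-\rho)\eta+\sum_{i>k}\lambda_i(b_i(\eta)-1)}{\phi_k(\eta)} .
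$$
Its singularities give the exponents of Theorems 1 and 2 with $c=1$.

### 7.3. Two-Server Test

Let $c=2$, and let level 1 be exponential with rate $\mu$. Start a 1-clearing period with two exponential clients of rate $\kappa<\mu$ in service. Put $s=\phi_1(\eta)$, $\epsilon=\kappa-\eta$ and $z=\mu/(\mu-\eta)$. Let $y$ be the smaller root of
$$
\lambda_1y^2-(\lambda_1+\mu+\kappa-s)y+\mu=0 .
$$
Solving the first-step equations with zero, one and two slow clients in turn gives
$$
\mathbb Ee^{sT_1}=\frac{\kappa^2}{z\epsilon^2}+\frac{2\kappa\,\big(1-\kappa/(z\epsilon)\big)}{2\epsilon+\lambda_1(z-y)} .
$$
Suppose that $a=\lambda_1\mu/(\mu-\kappa)^2<2$, which says that $\phi_1'(\kappa)>0$. As $\epsilon\downarrow0$,
$$
\mathbb Ee^{sT_1}\sim\frac{\kappa^2}{z\epsilon^2}\,\min\Big\{1,\frac{a}{2-a}\Big\}.
$$
This is the growth of order $\epsilon^{-c}$ behind (17). The coefficient vanishes as $\lambda_1\to0$. That agrees with the separate exponent for the top level, which no later arrival can overtake.

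## 8. Conclusions

The three tail regimes of the equal-rate Markovian priority queue hold for any number of servers and levels, and for level-dependent service densities, provided that $\eta_k<\kappa$. The decay rate and the power are read from the two scalar functions $\phi_{k-1}$ and $\phi_k$.

For phase-type service, and in particular for unequal exponential rates, the classification needs no condition beyond stability. A slow level of lower priority can change both the rate and the power, however light its load, and the new power can grow linearly with $c$.

Not covered here are service times without densities, the case $\kappa=0$ (which includes heavy tails), and the case $\eta_k=\kappa$ outside the phase-type class.

## Appendix. Extraction of Tails

**Lemma 3.** *Let $W\ge0$, and let $w(s)=\mathbb Ee^{sW}$ be finite for $s<\gamma$, where $\gamma>0$. Suppose that $w$ continues analytically to every point of $\operatorname{Re}s=\gamma$ other than $\gamma$. Suppose also that near $\gamma$ it has a convergent Puiseux expansion*
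$$
w(s)=w_0+D\,\Gamma(\theta+1)(\gamma-s)^{-\theta-1}\big(1+O(|\gamma-s|^\delta)\big),
$$
*with $D,\delta>0$, $\theta>-2$ and $\theta\ne-1$. Then, for every $\lambda>0$,*
$$
\Pr(W>t)\sim\frac D\gamma\,t^\theta e^{-\gamma t},\qquad
[z^n]\,w(\lambda(z-1))\sim\frac{D\,n^\theta}{(\lambda+\gamma)^{\theta+1}}\Big(\frac\lambda{\lambda+\gamma}\Big)^n .
$$

*Proof.* Put $\chi=1+\gamma/\lambda$ and $s=\lambda(z-1)$. On the disc $|z|\le\chi$ we have $\operatorname{Re}s<\gamma$, except at $z=\chi$. The Puiseux series continues the function to a slit neighbourhood of that point, and $\gamma-s=(\lambda+\gamma)(1-z/\chi)$. The second formula follows from the Flajolet–Odlyzko transfer theorem [7, Ch. VI].

For the first formula we use the Ikehara–Ingham–Delange theorem [19, Section II.7.5], in the following form. Let $A$ be nondecreasing, and let $\widehat A(\xi)=\int_0^\infty e^{-\xi t}dA(t)$ converge for $\operatorname{Re}\xi>1$. Let $\omega>-1$, and put
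$$
g(\xi)=\frac{\widehat A(1+\xi)}{1+\xi}-D\,\Gamma(\omega+1)\,\xi^{-\omega-1}.
$$
Suppose that, for each $M>0$,
$$
x^\omega\int_{-M}^M|g(2x+iy)-g(x+iy)|\,dy\longrightarrow0\qquad\text{as }x\downarrow0. \tag{19}
$$
Then $A(t)\sim Dt^\omega e^t$.

Apply this with $\omega=\theta+1$ and $A(t)=\mathbb E[We^{(\gamma+1)W};W\le t]$, so that $\widehat A(1+\xi)=w'(\gamma-\xi)$. Decrease $\delta$ until $\delta<\min(1,\omega+1)$. The hypotheses give $g'(\xi)=O(|\xi|^{\delta-\omega-2})$ on bounded subsets of $\operatorname{Re}\xi>0$. Hence the left side of (19) is $O(x^\delta)$, and $A(t)\sim Dt^{\theta+1}e^t$.

Integration by parts now gives
$$
\Pr(W>t)=\int_{(t,\infty)}\frac{e^{-(\gamma+1)u}}{u}\,dA(u)\sim\Big(\frac{\gamma+1}{\gamma}-1\Big)D\,t^\theta e^{-\gamma t},
$$
which is the first formula. ∎
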